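\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Discrete-Time Diffusion Limit\\
for the Hospital Midnight Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the limit theorem of Dai and Shi for the
midnight count in an $M_{\text{peri}}/\text{Geo}_{\text{2timeScale}}/N$
system. In the QED regime with a fixed mean length of stay, if the scaled
initial count converges in distribution, then the scaled count converges on
every finite horizon to a discrete-time diffusion process. We drive all
systems with the same uniform random variables, which reduces the theorem to
one induction on sequences of real numbers. The only central limit theorems
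needed are those for the Poisson and binomial distributions.
\end{abstract}

\bigskip

The $M_{\text{peri}}/\text{Geo}_{\text{2timeScale}}/N$ system of Dai and
Shi~\cite{DS17} models a hospital ward with $N$ beds. Its analysis rests on
the number of customers present at each midnight. In~\cite[Theorem~1]{DS15},
Dai and Shi show that under many-server heavy traffic and a convergent initial
condition, this count has a discrete-time diffusion limit. The difficulty is
that the number of customers who may be discharged on a given day depends on
the past. Their proof handles it with Donsker's theorem, a fluid limit and a
random time change.

We remove the difficulty by generating each day's discharges from one uniform
random variable, through the binomial quantile function. Once that variable is
fixed, the de~Moivre--Laplace theorem is a statement about a sequence of
numbers, and a state-dependent number of busy beds merely picks out terms of
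this sequence. The tools are classical. Quantile functions give the
one-dimensional Skorohod representation~\cite[Theorem~25.6]{Bil95}, and
O'Brien~\cite{OB75} applies them step by step to compare discrete-time
processes on a common space. The principle that Markov chains converge when
their initial laws and transition kernels converge suitably is found in
Karr~\cite{Karr75}. None of these works is assumed below; our contribution is
the resulting short proof.

Section~\ref{sec:limit} states and proves the limit theorem.
Section~\ref{sec:compare} compares the argument with earlier work.

\section{Limit theorem for the midnight count process}
\label{sec:limit}

The $N$th system has $N$ servers and an unlimited buffer, and no server idles
while a customer waits. Day $k$ runs from midnight $k$ to midnight $k+1$.
Arrivals form a Poisson process with a period of one day and mean $\Lambda^N$
per day. A customer's length of stay (LOS) is the number of midnights she
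spends in service; she leaves at a random hour of the day that follows the
last of them. The LOS are iid geometric on $\{1,2,\dots\}$ with a fixed mean
$1/\mu$, where $0<\mu\le1$; for customers initially in service, they are
counted from midnight $0$. The arrivals, the LOS, the discharge hours and the
initial count are independent.

Write $X^N_k$ for the number of customers present at midnight $k$, and
$Z^N_k=\min(X^N_k,N)$ for the number in service. Only these $Z^N_k$ customers
can leave on day $k$. Since the geometric law is memoryless, given the past
each of them leaves with probability $\mu$, independently of the others and of
that day's arrivals. Thus
\begin{equation}
X^N_{k+1}=X^N_k+A^N_k-D^N_k,
\label{eq:chain}
\end{equation}
where, given $X^N_0,\dots,X^N_k$, the variables $A^N_k$ and $D^N_k$ are
independent with laws Poisson$(\Lambda^N)$ and Binomial$(Z^N_k,\mu)$. This is
the usual description of the midnight count~\cite{DS17,FS16}, and it is all
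that we use about the system.

Let $\rho^N=\Lambda^N/(N\mu)$. The \emph{Quality- and Efficiency-Driven} (QED)
condition is
\begin{equation}
\Lambda^N/N\to\Lambda^*
\quad\text{and}\quad
\sqrt N(1-\rho^N)\to\beta^*>0
\quad\text{as } N\to\infty.
\label{eq:qed}
\end{equation}
It forces $\Lambda^*=\mu>0$. For the scaled count
$\tilde X^N_k=(X^N_k-N)/\sqrt N$, the initial condition is
\begin{equation}
\tilde X^N_0\Rightarrow X^*_0\quad\text{as } N\to\infty,
\label{eq:initial}
\end{equation}
where $X^*_0$ is any real random variable and $\Rightarrow$ stands for
convergence in distribution. We write $x^-=\max(-x,0)$.

\begin{theorem}[Dai and Shi~\cite{DS15}]
\label{thm:main}
Suppose that \eqref{eq:qed} and \eqref{eq:initial} hold. Then for every
positive integer $K$,
\begin{equation}
\bigl(\tilde X^N_0,\dots,\tilde X^N_K\bigr)\Rightarrow
\bigl(X^\ddagger_0,\dots,X^\ddagger_K\bigr)\quad\text{as } N\to\infty.
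\label{eq:claim}
\end{equation}
The limit is defined by
\begin{equation}
X^\ddagger_k=Y^\ddagger(k)+\mu\sum_{i=0}^{k-1}(X^\ddagger_i)^-,
\quad k=0,1,\dots,
\label{eq:limit}
\end{equation}
where $Y^\ddagger$ is a Brownian motion with drift $-\mu\beta^*$ and variance
$\Lambda^*+\mu(1-\mu)$, whose starting point has the law of $X^*_0$ and is
independent of its increments.
\end{theorem}

Because \eqref{eq:claim} concerns only distributions, we may construct the
processes as we please. The key step is a construction on which
$\tilde X^N_k\to X^\ddagger_k$ almost surely for all $k$.
Section~\ref{sec:quantile} recalls a fact about quantile functions,
Section~\ref{sec:daily} applies it to one day's arrivals and discharges, and
Section~\ref{sec:count} carries out the construction.

\subsection{Quantile functions}
\label{sec:quantile}

A random variable $\xi$ with distribution function $F$ has the quantile
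function $q(u)=\min\{y:F(y)\ge u\}$, $0<u<1$. Equivalently,
\begin{equation}
q(u)\le y\iff u\le F(y).
\label{eq:inverse}
\end{equation}
Hence $q(U)$ has the law of $\xi$ when $U$ is uniform on $(0,1)$, and
$(\xi-b)/c$ has quantile function $(q-b)/c$ when $c>0$. The next proposition
is standard, and we include its proof for completeness.

\begin{proposition}
\label{prop:quantile}
If $\xi_n\Rightarrow\xi$, then their quantile functions satisfy
$q_n(u)\to q(u)$ at every $u\in(0,1)$ where $q$ is continuous.
\end{proposition}

\noindent\emph{Proof of Proposition~\ref{prop:quantile}.}
Take continuity points $y,y'$ of $F$ with $y<q(u)<y'$; they can be chosen
arbitrarily close to $q(u)$. By continuity, $q(u')\le y'$ for some $u'>u$, so
\eqref{eq:inverse} gives $F(y)<u<u'\le F(y')$. For large $n$, the distribution
function $F_n$ of $\xi_n$ then satisfies $F_n(y)<u<F_n(y')$, and
\eqref{eq:inverse} gives $y<q_n(u)\le y'$. \hfill$\square$

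\subsection{Daily arrivals and discharges}
\label{sec:daily}

Let $G$ be a standard normal random variable, with quantile function
$\Phi^{-1}$. The classical central limit theorems for the Poisson and binomial
laws say that, as $\lambda\to\infty$ and $n\to\infty$,
\[
\frac{\text{Poisson}(\lambda)-\lambda}{\sqrt\lambda}\Rightarrow G,
\qquad
\frac{\text{Binomial}(n,\mu)-\mu n}{\sqrt n}\Rightarrow\sqrt{\mu(1-\mu)}\,G.
\]
Let $a_N$ and $d_n$ be the quantile functions of Poisson$(\Lambda^N)$ and
Binomial$(n,\mu)$, with $d_0=0$. Since $\Phi^{-1}$ is continuous and
$\Lambda^N/N\to\Lambda^*>0$, Proposition~\ref{prop:quantile} shows that for
\emph{every} $u\in(0,1)$,
\begin{equation}
\lim_{N\to\infty}\frac{a_N(u)-\Lambda^N}{\sqrt N}
 =\sqrt{\Lambda^*}\,\Phi^{-1}(u),
\qquad
\lim_{n\to\infty}\frac{d_n(u)-\mu n}{\sqrt n}
 =\sqrt{\mu(1-\mu)}\,\Phi^{-1}(u).
\label{eq:clt}
\end{equation}

\subsection{Midnight count process}
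\label{sec:count}

\noindent\emph{Proof of Theorem~\ref{thm:main}.}
Let $W,U_0,V_0,U_1,V_1,\dots$ be independent and uniform on $(0,1)$. Let $q_N$
and $q$ be the quantile functions of the two sides of \eqref{eq:initial}. For
every $N$, set
\[
X^N_0=N+\sqrt N\,q_N(W),\qquad
X^N_{k+1}=X^N_k+a_N(U_k)-d_{Z^N_k}(V_k).
\]
This process has the required initial law. It also has the transitions
\eqref{eq:chain}, because $(U_k,V_k)$ is independent of $X^N_0,\dots,X^N_k$.
Using $Z^N_k=N-\sqrt N(\tilde X^N_k)^-$ and $\Lambda^N=N\mu\rho^N$, we can
write the recursion as
\begin{equation}
\tilde X^N_{k+1}=\tilde X^N_k+\mu(\tilde X^N_k)^- -\mu\sqrt N(1-\rho^N)
+\frac{a_N(U_k)-\Lambda^N}{\sqrt N}
-\frac{d_{Z^N_k}(V_k)-\mu Z^N_k}{\sqrt N}.
\label{eq:stepN}
\end{equation}
On the same space, set $X^\ddagger_0=q(W)$ and
\begin{equation}
X^\ddagger_{k+1}=X^\ddagger_k+\mu(X^\ddagger_k)^- -\mu\beta^*
+\sqrt{\Lambda^*}\,\Phi^{-1}(U_k)-\sqrt{\mu(1-\mu)}\,\Phi^{-1}(V_k).
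\label{eq:step}
\end{equation}
The sums of the last three terms of \eqref{eq:step}, for $k=0,1,\dots$, are
iid normal with mean $-\mu\beta^*$ and variance $\Lambda^*+\mu(1-\mu)$, and
are independent of $X^\ddagger_0$. So $X^\ddagger$ has the law specified by
\eqref{eq:limit}.

The monotone function $q$ has at most countably many discontinuities, so it is
almost surely continuous at $W$. Fix any outcome with this property. All
quantities are now real numbers, and we show by induction on $k$ that
$\tilde X^N_k\to X^\ddagger_k$ as $N\to\infty$.

\begin{itemize}
\item For $k=0$, this is Proposition~\ref{prop:quantile} applied to
\eqref{eq:initial}.

\item Suppose that $\tilde X^N_k\to X^\ddagger_k$. Then
$Z^N_k/N=1-(\tilde X^N_k)^-/\sqrt N\to1$. In particular $Z^N_k\to\infty$, so
the second limit in \eqref{eq:clt} holds along $n=Z^N_k$, and it is unchanged
when the denominator $\sqrt{Z^N_k}$ is replaced by $\sqrt N$. Together with
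\eqref{eq:qed} and the first limit in \eqref{eq:clt}, this shows that each of
the five terms on the right of \eqref{eq:stepN} converges to the corresponding
term of \eqref{eq:step}. Hence $\tilde X^N_{k+1}\to X^\ddagger_{k+1}$.
\end{itemize}
The vectors in \eqref{eq:claim} therefore converge almost surely, and so in
distribution. \hfill$\square$

\section{Comparison with earlier work}
\label{sec:compare}

The only earlier proof of Theorem~\ref{thm:main} that we know is the one
in~\cite[Section~1]{DS15}. It uses a functional central limit theorem for the
arrivals and Donsker's theorem for the discharge coin tosses, both in the
Skorohod space $\mathbb D$. It establishes the fluid limit $Z^N_k/N\to1$ by an
induction based on the law of large numbers, applies the random time change
theorem, and finally passes from the driving process to the count.

Here the two functional limit theorems give way to the two scalar limits
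\eqref{eq:clt}. The fluid limit is a one-line consequence of the induction
hypothesis, and the random time change is the substitution $n=Z^N_k$. Joint
convergence of the initial state, the arrivals and the discharges needs no
argument, since all of them converge on the same outcome. No tightness or
moment estimate appears. The fluid step in~\cite{DS15} is written for
$X^N_0=N$, whereas the proof above treats the general condition
\eqref{eq:initial} directly.

Another possible route is to prove convergence of the one-step transition laws
along convergent sequences of states and then invoke a general theorem on
Markov chains such as that of Karr~\cite{Karr75}. The single induction in
Section~\ref{sec:count} does the work of both steps.

Theorem~\ref{thm:main} concerns finite horizons, and this note makes no claim
about stationary distributions. For those, Dai and Shi~\cite{DS17} and Feng
and Shi~\cite{FS16} obtain error bounds by Stein's method. Gamarnik and
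Mom\v{c}ilovi\'c~\cite{GM07} describe the steady-state QED limit through a
related Gaussian-driven Markov chain when service times are lattice-valued
with finite support.

\end{document}
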